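# Zipf's law can arise from independent causes that each reach a vanishing fraction of the data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zipf's law in high-dimensional data is usually attributed to a latent variable that acts on the whole population. We ask how local the causes can be. The data are $n$ binary units, driven by any number of independent latent variables, each of which affects a fixed set of at most $F$ units. If the latent variables account for an energy variance of order $n^2$, we show that $F^2I=\Omega(n^2)$, where $I$ is the information they carry about the data. Some cause must therefore reach $\Omega(\sqrt n)$ units. This trade-off is attained, up to a constant, for reaches as small as $n\log\log n/\log n$. In the examples, Zipf's law holds to within a constant factor over a range of log-ranks of order $n$, although the variance of the population firing rate tends to zero. If the units may be dependent given the latent variables, then for infinitely many $n$ a reach of $ne^{-c\sqrt{\log n}}$ gives a range of order $n/\sqrt{\log n}$. The smallest reach that allows a range of order $n$ remains undetermined.

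## 1 Introduction

A distribution obeys Zipf's law when the product of an outcome's probability and its rank is roughly constant. For this to hold over many ranks, the energy
$$\mathcal E(\mathbf x)=-\log P(\mathbf x)$$
must be broadly distributed [1]. Schwab, Nemenman and Mehta showed that a fluctuating hidden field provides this breadth [2], and later work compared such fields with those generated by interactions [3].

Aitchison, Corradi and Latham [4] expressed the mechanism through the variance of the mean energy,
$$\sigma^2=\mathrm{Var}_{\mathbf z}\big[\mathrm E_{\mathbf x|\mathbf z}[\mathcal E(\mathbf x)]\big],$$
which should be of order $n^2$ for $n$-dimensional data. They also identified a limit to it. By the Efron–Stein inequality, $n$ independent latent variables, each with an $O(1)$ effect on the mean energy, give only $\sigma^2=O(n)$ [4, Sec. M7]. They concluded that high-dimensional latent variables have to be correlated. A single collective variable, such as the population firing rate, can then stand in for them.

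Here we ask how far that conclusion can be strengthened. Does Zipf's law require a cause shared by a fixed fraction of the population? At the other extreme, could it come from a very large number of independent causes, each shared by only a few neurons?

Earlier results leave both questions open. The Efron–Stein bound grows with the number of latent variables, and is uninformative when there are $n^2$ of them. Gavinsky *et al.* [5] remove this dependence when each cause is read by few units, but their bound concerns sums of the units, and the energy is not such a sum. Chazottes *et al.* [6] treat nonlinear observables, but restrict the number of inputs each unit reads. Steudel and Ay [7] infer a common cause of about $\sum_jH(x_j)/H(\mathbf x)$ units. That number is bounded when the entropy is of order $n$, as it is here.

We give a lower bound that is independent of the number of causes, and two constructions. The first construction shows that a global cause is unnecessary, and that the lower bound is sharp over a range of parameters. The second reduces the reach by more than any power of $\log n$. It loses a factor $\sqrt{\log n}$ in the range of Zipf's law, and uses units that are dependent given the latent variables.

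## 2 Results

Throughout, $\mathbf x\in\{0,1\}^n$, and $\mathbf z=(z_1,\dots,z_m)$ has independent components. Neither their number nor their distributions are restricted. We write $I$ for the mutual information between $\mathbf x$ and $\mathbf z$ in nats, so $I\le n\log2$. Following [4], PEEV denotes $\sigma^2/\mathrm{Var}[\mathcal E]$. The symbol $\asymp$ means equality up to positive constant factors.

A model has **reach** at most $F$ if, for each $i$, there is a fixed set $S_i$ of at most $F$ units such that the joint distribution of the units outside $S_i$, given $\mathbf z$, does not depend on $z_i$. For conditionally independent units, this says that $z_i$ enters at most $F$ firing probabilities. In general it is a no-signalling condition [8].

Let $r(\mathbf x)$ be the rank of $\mathbf x$, with ties broken arbitrarily. A sequence of models obeys **Zipf's law with width** $W\to\infty$ if there is an interval of energies, of length $\Omega(W)$ and probability $\Omega(1)$, on which
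$$P(\mathbf x)\asymp\frac1{W\,r(\mathbf x)}.\tag{1}$$
Summing Eq. (1) over ranks shows that a subinterval of length $a$ has probability $O((a+1)/W)$. Width $W$ therefore forces $\mathrm{Var}[\mathcal E]=\Omega(W^2)$. The regime studied in [4] is $W\asymp n$, which we call *extensive*.

### 2.1 Causes with a short reach must carry a lot of information

**Theorem 1.** *Suppose the latent variables are independent and the reach is at most $F$, with $F\ge1$.*

*(a) If flipping any one unit changes $g:\{0,1\}^n\to\mathbb R$ by at most 1, then*
$$\mathrm{Var}_{\mathbf z}\big[\mathrm E_{\mathbf x|\mathbf z}[g(\mathbf x)]\big]\le F^2I.\tag{2}$$

*(b) For every $K>0$,*
$$\sigma\le KF\sqrt I+ne^{-K}+\sqrt2.\tag{3}$$

*(c) If the units are conditionally independent, Eq. (3) also bounds the total standard deviation of $\mathcal E$, once $F\sqrt I$ is replaced by $\sqrt{F^2I+n/4}$.*

The proof is in Methods, Sec. M1. In the Efron–Stein bound the right side of Eq. (2) would be $F^2m/4$. Replacing $m$ by $I$ matters because $n$ binary units can hold only $n$ bits about their causes, however many causes there are.

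Suppose $\sigma\ge\epsilon n$, with $0<\epsilon\le1$ and $n\ge6/\epsilon$. Taking $K=\log(4/\epsilon)$ in Eq. (3) gives
$$F\sqrt I\ge\frac{\epsilon n}{2\log(4/\epsilon)}.\tag{4}$$
Thus an extensive Zipf's law with PEEV bounded away from zero needs $F=\Omega(\sqrt n)$. For conditionally independent units, part (c) gives this without any assumption on PEEV.

### 2.2 Zipf's law does not need a global cause

Eq. (4) leaves room for $F=o(n)$, but the usual route to Zipf's law is closed in that regime. If each $z_i$ enters at most $F$ of the functions $f_1(\mathbf z),\dots,f_n(\mathbf z)$, then
$$\mathrm{Var}\Big[\sum_jf_j\Big]\le F\sum_j\mathrm{Var}[f_j].\tag{5}$$
This standard fact follows from Cauchy–Schwarz, since each nonconstant term of the Hoeffding decomposition receives contributions from at most $F$ of the $f_j$. So when $F=o(n)$, the average covariance of the firing probabilities vanishes. So does that of the single-unit entropies, which drives Zipf's law in [4, Sec. 2.5]. Nevertheless, Zipf's law can hold.

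**Theorem 2.** *Let $k=k(n)$ be even, with $k\to\infty$ and $k\log k\le\frac12\log n$. For all large $n$ there is a distribution on $\{0,1\}^n$ with the following properties.*

*(a) It obeys Zipf's law with width $n$.*

*(b) The vector $\mathbf x$ is a deterministic function of independent fair coins, each of which reaches $O(n/k)$ units.*

*(c) If only $k^2$ designated coins are treated as latent, and the others are absorbed into $P(\mathbf x|\mathbf z)$, then the reach is $O(n/k)$, $I=k^2\log2$, and PEEV tends to 1.*

The largest permitted $k$ gives reach $O(n\log\log n/\log n)$. By part (b) and Eq. (5), the population averaged firing rate has variance $O(1/k)$, and every eigenvalue of the covariance matrix of $\mathbf x$ is $o(n)$.

Part (c) has $F\sqrt I=O(n)$, so Eq. (4) is sharp up to a constant for every permitted $k$. For example, low-dimensional latent variables typically carry $O(\log n)$ nats. With that budget, the smallest reach at which independent latent variables can give $\sigma=\Omega(n)$ is of order exactly $n/\sqrt{\log n}$.

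The construction, given in Sec. M3, uses a large pool of noise sources and $k^2$ control coins. A source is available when $k$ particular coins all show heads. Each unit looks at $4k$ coins, finds an available source, and copies it. A typical fluctuation in the number of heads changes the number of available sources by a constant factor. The same sensitivity underlies Talagrand's random DNF formulas and their use in approximating majority [9, 10].

A single unit barely notices this change, since it almost always finds some source. What changes is how often two units pick the same one, and that moves the joint entropy by an amount of order $n$.

### 2.3 A slightly narrower range allows a much shorter reach

The first construction uses a number of sources that is exponential in $n/F$, which confines it to logarithmic gains. An algebraic construction goes further.

**Theorem 3.** *There is a constant $c>0$ such that, for infinitely many $n$, there is a model whose latent variables are independent fair coins, with reach*
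$$F\le ne^{-c\sqrt{\log n}}.$$
*These models obey Zipf's law with width $n/\sqrt{\log n}$, and their PEEV tends to 1. Their units are not conditionally independent.*

Here the units satisfy linear constraints indexed by a space of rational functions. Each coin decides where those functions may have poles. Flipping a coin changes the dimension of the space, yet leaves the joint distribution of all but $F$ units exactly as it was (Sec. M4).

By Eq. (5), the latent variables move the mean spike count by only $O(\sqrt{nF})$. The fluctuations of the mean energy are larger than this by more than any power of $\log n$.

## 3 Discussion

An extensive Zipf's law is evidence of shared structure, but the structure need not be global. If independent causes account for it, one of them reaches at least of order $\sqrt n$ units. None of them has to reach a fixed fraction of the population, and the population firing rate can be asymptotically constant.

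Our examples are consistent with the Efron–Stein argument in [4], because each control coin in Theorem 2 typically shifts the mean energy by about $n/k$. They show that the argument cannot be extended to all independent causes of reach $o(n)$. The examples are engineered, and their Zipf regime lies at very large ranks. We do not propose them as models of recorded data.

We have not determined the smallest reach that allows an extensive Zipf's law when $I$ is unrestricted. Under the assumptions of Sec. 2.1, it lies between orders $\sqrt n$ and $n\log\log n/\log n$. Raising the lower bound would require special properties of the energy, because for general Lipschitz observables the threshold $\sqrt n$ is exact (Sec. M5).

# Methods

## M1 Proof of Theorem 1

Part (a) combines a self-normalized martingale bound, in the style of [11], with the change of measure used to control selection bias in [12, 13].

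**Part (a).** Let $\mu(\mathbf z)=\mathrm E[g|\mathbf z]$ and $V=\mathrm{Var}[\mu]$. Define
$$\Delta_i=\mathrm E[\mu|z_1,\dots,z_i]-\mathrm E[\mu|z_1,\dots,z_{i-1}],\qquad v_i=\mathrm E[\Delta_i^2|z_1,\dots,z_{i-1}].$$
Then $V=\sum_i\mathrm E[\Delta_i^2]=\sum_i\mathrm E[\Delta_i\,g(\mathbf x)]$.

Let $g_i(\mathbf x)$ be the midpoint of the range of $g$ as the units in $S_i$ vary with the others held fixed. Put $\psi_i=g-g_i$, so that $|\psi_i|\le F/2$. By the definition of reach, $\mathrm E[g_i|\mathbf z]$ does not depend on $z_i$. By independence, $\Delta_i$ has mean zero given all the other latent variables. Hence $\mathrm E[\Delta_ig_i]=0$, and
$$V=\mathrm E\sum_i\Delta_i\psi_i(\mathbf x).\tag{6}$$

For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Indeed, the logarithm of the right side minus that of the left vanishes at zero. Its derivative is $y(1+y/2+y^2/2)/(1+y+y^2/2)$, which has the sign of $y$. So any bounded $Y$ with mean zero satisfies
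$$\mathrm E\exp\big(Y-Y^2/2-\mathrm E[Y^2]/2\big)\le1.$$

For $\tau>0$, define
$$\Phi(\mathbf x,\mathbf z)=\sum_i\Big[\tau\Delta_i\psi_i(\mathbf x)-\frac{\tau^2}2(\Delta_i^2+v_i)\psi_i(\mathbf x)^2\Big].$$
Fix $\mathbf x$, and integrate out $z_m,z_{m-1},\dots,z_1$ in turn under their prior distributions. The preceding inequality gives $\mathrm E_{\mathbf z}[e^{\Phi(\mathbf x,\mathbf z)}]\le1$. The Donsker–Varadhan inequality then yields
$$\mathrm E_{P(\mathbf x,\mathbf z)}[\Phi]\le I+\log\mathrm E_{P(\mathbf x)P(\mathbf z)}[e^\Phi]\le I.$$
By Eq. (6), the left side is at least $\tau V-\tau^2F^2V/4$. Setting $\tau=2/F^2$ gives $V\le F^2I$.

**Parts (b) and (c).** The energy need not be Lipschitz, so we approximate it, using a counting step like that of the blowing-up method [14]. With $d_H$ the Hamming distance and $\mathcal E=\infty$ off the support, let
$$\mathcal E_K(\mathbf x)=\min_{\mathbf x'}\big[\mathcal E(\mathbf x')+Kd_H(\mathbf x,\mathbf x')\big].$$
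This function is $K$-Lipschitz and no larger than $\mathcal E$. Also,
$$\mathrm E\big[e^{\mathcal E-\mathcal E_K}\big]\le\sum_{\mathbf x}e^{-\mathcal E_K(\mathbf x)}\le\sum_{\mathbf x,\mathbf x'}P(\mathbf x')e^{-Kd_H(\mathbf x,\mathbf x')}=(1+e^{-K})^n.$$
By Markov's inequality, $\mathcal E-\mathcal E_K$ exceeds $ne^{-K}+u$ with probability at most $e^{-u}$. Its root mean square is therefore at most $ne^{-K}+\sqrt2$.

Part (b) follows from the triangle inequality and part (a), applied to $\mathcal E_K/K$. For conditionally independent units, Efron–Stein gives $\mathrm{Var}[\mathcal E_K|\mathbf z]\le K^2n/4$. Thus $\mathrm{Var}[\mathcal E_K]\le K^2(F^2I+n/4)$, which gives part (c). ∎

## M2 From a fluctuating entropy to Zipf's law

Both constructions finish with the following lemma. From here through Sec. M4, $\mathbf z$ is uniform on $\{0,1\}^{k^2}$, $k$ is even, and $\theta=\sum_iz_i-k^2/2$.

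**Lemma 4.** *Let $k\to\infty$ and $W\ge k$. Suppose that, given $\mathbf z$, a binary vector $\mathbf v$ is uniform on a set of size $2^{h(\mathbf z)}$, where*

1. *$h(\mathbf z)=\phi(\theta)+O(W/k)$, uniformly in $\mathbf z$;*
2. *$\phi$ is either monotone, or even and monotone for $\theta\ge0$;*
3. *$|\phi(\theta+1)-\phi(\theta)|\asymp W/k$ for $k\le\theta<2k$.*

*Then there is a block $\mathbf v'$ of $O(W/k)$ bits, generated from separate fair coins, such that $\mathbf x=(\mathbf z,\mathbf v,\mathbf v')$ obeys Zipf's law with width $W$. Moreover $I=k^2\log2$, and PEEV tends to 1.*

*Proof.* Let $D$ be a power of two between $CW/k$ and $2CW/k$, where $C$ is a large constant. Draw $U$ uniformly from $\{0,\dots,D-1\}$. The block $\mathbf v'$ lists the binary digits of $U$, then $U$ fair bits, then zeros up to a fixed length. Since $\mathbf x$ reveals both $\mathbf z$ and $U$, we have $I=k^2\log2$ and
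$$P(\mathbf x)=2^{-k^2-\Lambda}/D,\qquad\Lambda=h(\mathbf z)+U.\tag{7}$$

Let $\mathcal J$ be the middle half of the interval between $\phi(k)$ and $\phi(2k)$. Its length is of order $W$. Call the set of $\mathbf z$ with a given $\theta$ a layer. For $a\in\mathcal J$, the three hypotheses imply that the event $a-D<h\le a$ contains a whole layer and meets only $O(1)$ layers. All these layers have $k\le|\theta|\le2k$, so each has probability of order $1/k$. Consequently,
$$\Pr(a-1<\Lambda\le a)=\frac1D\Pr(a-D<h\le a)\asymp\frac1W.\tag{8}$$

The number of patterns in any subset of the support is the expectation of $1/P$ over that subset. So by Eq. (7), a pattern with $\Lambda=a$ satisfies
$$\mathrm E\big[2^{\Lambda-a}\mathbf 1_{\Lambda<a}\big]\le r(\mathbf x)P(\mathbf x)\le\mathrm E\big[2^{\Lambda-a}\mathbf 1_{\Lambda\le a}\big].$$
Take $a$ in the upper half of $\mathcal J$, and split the expectations into unit intervals. By Eq. (8), those in $\mathcal J$ contribute a geometric series of order $1/W$. Those below $\mathcal J$ contribute $2^{-\Omega(W)}$. This proves Eq. (1).

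By Eq. (8), the upper half of $\mathcal J$ has probability $\Omega(1)$. Finally, $\mathrm{Var}[\mathcal E|\mathbf z]=O(D^2)=o(W^2)$, so PEEV tends to 1. ∎

## M3 Proof of Theorem 2

**The model.** The condition on $k$ gives $\binom{k^2/2}k\le k^{2k}\le n$. Let $L=\lceil n/\binom{k^2/2}k\rceil$. A *source* is a pair $(A,l)$, where $A$ is a set of $k$ control coins and $l\in\{1,\dots,L\}$. Each source has its own independent fair coin. It is *available* if $z_i=1$ for all $i\in A$, so the number of available sources is
$$N(\theta)=L\binom{k^2/2+\theta}k.$$

There are $n_0=\lfloor n/2\rfloor$ main units. Unit $j$ has a window $T_j$ of $4k$ control coins, and a lookup table. For each pattern on $T_j$ with at least $k$ ones, the table names an available source with $A\subseteq T_j$, and the unit copies that source's coin. For the other patterns the unit outputs zero.

Given $\mathbf z$, the vector $\mathbf v$ of main units is uniform on $2^{h(\mathbf z)}$ patterns, where $h(\mathbf z)$ is the number of distinct sources in use.

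**Choosing the wiring.** Pick the windows, and then all table entries, uniformly and independently. For fixed $\mathbf z$, the units then choose independently. Each finds a source with some probability $\pi(\theta)$, which is nondecreasing in $\theta$. By symmetry, the source it finds is uniform among those available. The mean of $h(\mathbf z)$ over the wiring is therefore
$$\phi(\theta)=N\big[1-(1-\pi/N)^{n_0}\big],$$
with $\phi=0$ when $N=0$.

One unit's choice changes $h$ by at most 1. By McDiarmid's inequality, $|h(\mathbf z)-\phi(\theta)|>k\sqrt n$ has probability at most $2e^{-4k^2}$. We may take a union bound over the $2^{k^2}$ values of $\mathbf z$. Each control coin lies in at most $2n/k$ windows on average, so by a Chernoff bound all of them lie in at most $4n/k$ windows with probability tending to 1. Fix a wiring with both properties. Since $k\sqrt n=o(n/k)$, the first hypothesis of Lemma 4 holds with $W=n$.

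**The entropy fluctuates.** Regard $\phi$ as a function of $N\ge1$ and $\pi$. Then
$$\frac{\partial\phi}{\partial N}=\Pr\big(\mathrm{Bin}(n_0,\pi/N)\ge2\big),\qquad0\le\frac{\partial\phi}{\partial\pi}\le n_0,$$
so $\phi$ is monotone in $\theta$.

We have $n\le N(0)\le2n$, and $N(\theta+1)/N(\theta)=1+\Theta(1/k)$ for $0\le\theta\le2k$. In this range, then, $N\asymp n$ and its increments are of order $n/k$. Hoeffding's bound for sampling without replacement gives $1-\pi\le e^{-k/2}$ there. Thus $\partial\phi/\partial N\asymp1$, while changes in $\pi$ contribute only $O(ne^{-k/2})$. It follows that $\phi(\theta+1)-\phi(\theta)\asymp n/k$.

Lemma 4 now applies. It adds $k^2+O(n/k)=o(n)$ units, and we pad with constant units to reach $n$. A control coin reaches at most $4n/k+1$ units. A source coin reaches only units whose windows contain its set $A$. The remaining coins reach only $\mathbf v'$. This proves all three parts. ∎

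## M4 Proof of Theorem 3

The units will be associated with derivatives of polynomials at points, as in multiplicity codes [15]. We use the multiplicity Schwartz–Zippel lemma [16]: for a nonzero polynomial of total degree at most $\delta$ in $b$ variables over $\mathbb F_q$, the orders of vanishing at the points of $\mathbb F_q^b$ sum to at most $\delta q^{b-1}$.

### M4.1 The function spaces

Let $s$ be a large integer. Set $k=2^{s-1}$ and $d=sk\lceil\sqrt s\rceil$, and choose a prime $q$ between $4d/s$ and $8d/s$. For $y=(y_1,\bar y)\in\mathbb F_q\times\mathbb F_q^{s-1}$, write $\lambda_w(y)=y_1+w\cdot\bar y$. Assign to the $k^2$ coins the $k^2$ affine forms
$$\ell_i=\lambda_w-c,\qquad w\in\{0,1\}^{s-1},\quad c\in\{1,\dots,k\}.$$
Distinct forms that vanish at a common point have different $w$.

We work with two sets of variables, $y$ and $y'$. For a set $T$ of coins, put
$$A_T=\prod_{i\in T}\ell_i(y)^{sz_i}\,\ell_i(y')^{s(1-z_i)},$$
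and write $A$ for the product over all coins. Define
$$Y(\mathbf z)=\big\{g/A:\ g\in\mathbb F_q[y,y'],\ \deg_yg\le d+s\theta,\ \deg_{y'}g\le d-s\theta\big\}.$$
Every nonzero numerator has total degree at most $2d$, whatever the value of $\mathbf z$.

Let $Y^i(\mathbf z)$ be the subspace in which $g$ is divisible by both
$$\ell_i(y)^{s(3+z_i)}\quad\text{and}\quad\ell_i(y')^{s(4-z_i)}.\tag{9}$$
Its elements are the functions $\ell_i(y)^{3s}\ell_i(y')^{3s}\tilde g/A_{\{i\}^c}$, with
$$\deg_y\tilde g\le d-3s+s(\theta-z_i),\qquad\deg_{y'}\tilde g\le d-4s-s(\theta-z_i).$$
Since $\theta-z_i$ does not depend on $z_i$, **neither does the space $Y^i(\mathbf z)$**.

Let $B(a)=\binom{a+s}s$ for $a\ge0$, and $B(a)=0$ otherwise. Put $d_\pm=d\pm s\theta$. Then $Y(\mathbf z)$ has dimension $\Psi(\theta)=B(d_+)B(d_-)$. This is zero for $s|\theta|>d$, and otherwise
$$\Psi(\theta)=\Psi(0)\prod_{b=1}^s\Big(1-\frac{s^2\theta^2}{(d+b)^2}\Big).\tag{10}$$

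For $a\ge0$, the difference $B'(a)=B(a)-B(a-1)=\binom{a+s-1}{s-1}$ is increasing and log-concave, and $B(a)=B'(a)(a+s)/s$. So when $d_\pm\ge0$,
$$\begin{aligned}\dim Y-\dim Y^i&\le4s\big[B'(d_+)B(d_-)+B(d_+)B'(d_-)\big]\\&=8(d+s)B'(d_+)B'(d_-)\\&\le8(d+s)B'(d)^2\le\Gamma,\end{aligned}\tag{11}$$
where $\Gamma=\lceil8s^2\Psi(0)/d\rceil$. In the remaining case $Y=0$, and the bound is trivial.

### M4.2 A local test for divisibility

For a point $(p,p')\in\mathbb F_q^{2s}$, let $J(\mathbf z)$ be the ideal generated by:

- $\ell_i(y)^{s(3+z_i)}$, for each $i$ with $\ell_i(p)=0$;
- $\ell_i(y')^{s(4-z_i)}$, for each $i$ with $\ell_i(p')=0$;
- all polynomials vanishing to order at least $6s$ at $(p,p')$.

**Lemma 5.** *Suppose $\ell_i(p)=0$ and $g=\ell_i(y)^ag'$, with $a<s(3+z_i)$. If $g\in J(\mathbf z)$, then the restriction of $g'$ to the hyperplane $\ell_i(y)=0$ vanishes to order at least $s$ at $(p,p')$. The corresponding statement holds for $y'$, with $a<s(4-z_i)$.*

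*Proof.* The two statements are symmetric, so we prove the first. Move $(p,p')$ to the origin, so that $\ell_i=\lambda_w$. Fix multi-indices $\alpha,\gamma$ with $|\alpha|,|\gamma|<s$, and put $N=a+|\alpha|\le5s-2$. Take the coefficient of $(y')^\gamma$ in $g$, and let $G(y)$ be its homogeneous part of degree $N$. The last two kinds of generator cannot contribute in these degrees, so
$$G\in\big(\lambda_w^{a+1},\ \lambda_{w'}^{3s}:w'\in\{0,1\}^{s-1},\ w'\ne w\big).\tag{12}$$

We first find a polynomial $Q(t)$ in $s-1$ variables, of degree at most $N$, such that:

- at $w$, it equals $(t-w)^\alpha$ plus terms of higher order;
- at every other point of $\{0,1\}^{s-1}$, it vanishes to order greater than $N-3s$.

If $N<3s$, take $Q=(t-w)^\alpha$. Otherwise let $\nu=\max(|\alpha|+1,N-3s+1)$. The Chinese remainder theorem lets us prescribe all terms of order below $\nu$ at every point of the cube. Reducing modulo the $\nu$-th power of the ideal $(t_b^2-t_b:1\le b<s)$ preserves those terms. What remains is a combination of multilinear monomials times products of fewer than $\nu$ generators. Its degree is at most $s-1+2(\nu-1)$. For either value of $\nu$, this is at most $N$, because $3s\le N\le5s-2$.

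Since $q>N$, there is a linear functional $u$ on forms of degree $N$ with $u(\lambda_t^N)=Q(t)$ identically in $t$. Differentiating gives
$$\partial^\beta Q(t)=\frac{N!}{(N-|\beta|)!}\,u\big(\bar y^\beta\lambda_t^{N-|\beta|}\big),\qquad|\beta|\le N.$$
For each $t$, the forms on the right are a basis. Those with $|\beta|\le N-b$ span the multiples of $\lambda_t^b$. So $u$ annihilates the degree-$N$ part of the ideal in Eq. (12), and $u(G)=0$.

Among the forms $\bar y^\beta\lambda_w^a$ with $|\beta|=|\alpha|$, the functional $u$ is nonzero exactly when $\beta=\alpha$. Hence $u(G)$ is a nonzero multiple of the coefficient of $\bar y^\alpha(y')^\gamma$ in the restriction of $g'$. All these coefficients therefore vanish. ∎

### M4.3 Choosing the tests

Choose $n'=8q\Gamma$ independent uniform points $(p_j,p'_j)$. Let $T_j$ be the set of coins with $\ell_i(p_j)=0$ or $\ell_i(p'_j)=0$. The ideal $J_j(\mathbf z)$ at this point depends only on the coins in $T_j$. For each setting of those coins, choose an independent uniform linear functional $\chi_j$ on the finite-dimensional space $\mathbb F_q[y,y']/J_j(\mathbf z)$.

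For $f=g/A\in Y(\mathbf z)$, define
$$u_j(f)=\chi_j(fA_{T_j})=\chi_j\big(g/A_{T_j^c}\big).$$
This makes sense because $A_{T_j^c}$ is nonzero at the point, and so is invertible modulo $J_j$. Let $R_i=\{j:i\in T_j\}$. Two properties follow directly:

**(i)** If $j\in R_i$, then $u_j$ vanishes on $Y^i(\mathbf z)$.

**(ii)** If $j\notin R_i$, then the restriction of $u_j$ to $Y^i(\mathbf z)$ does not depend on $z_i$.

We show that the choices can be made so that, for all $\mathbf z$ and $i$, we also have:

**(iii)** If $f\in Y(\mathbf z)$ and $u_j(f)=0$ for all $j\in R_i$, then $f\in Y^i(\mathbf z)$.

Fix $\mathbf z$, $i$ and $f=g/A\in Y\setminus Y^i$. One of the divisibilities in Eq. (9) fails, say the first. Write $g=\ell_i(y)^ag'$ with $a$ maximal. The restriction of $g'$ to $\ell_i(y)=0$ is a nonzero polynomial of degree at most $2d$. It therefore vanishes to order at least $s$ on at most a fraction $2d/(sq)\le1/2$ of that hyperplane. At the other points, $g\notin J(\mathbf z)$ by Lemma 5. Thus
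$$\Pr\big(j\in R_i\text{ and }u_j(f)\ne0\big)\ge\frac1q\cdot\frac12\cdot\Big(1-\frac1q\Big)\ge\frac1{4q}.$$

Reveal the choices for $j=1,2,\dots,n'$ in order, and follow the common kernel of the $u_j$ with $j\in R_i$. Until it equals $Y^i$, each step lowers its dimension with conditional probability at least $1/(4q)$. By Eq. (11), $\Gamma$ such steps suffice. A Chernoff bound shows that (iii) fails with probability at most $e^{-\Gamma/4}$.

Similarly, $|R_i|$ has mean at most $16\Gamma$, and exceeds $32\Gamma$ with probability at most $e^{-\Gamma}$. Since $\Gamma\ge(d/s)^{2s}/d$, we have $\Gamma/k^2\to\infty$. A union bound over $\mathbf z$ and $i$ therefore succeeds. Fix choices for which (iii) always holds and every $|R_i|\le32\Gamma$.

### M4.4 The model

Given $\mathbf z$, let $\mathbf v$ be uniform on the subspace
$$\mathcal C(\mathbf z)=\Big\{\mathbf v\in\mathbb F_q^{n'}:\sum_jv_ju_j(f)=0\text{ for all }f\in Y(\mathbf z)\Big\}.$$
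Write each symbol using $\lceil\log_2q\rceil$ binary units.

**Reach.** The symbols outside $R_i$ are uniform on a projection of $\mathcal C(\mathbf z)$. The orthogonal complement of that projection consists of the vectors $(u_j(f))_{j\notin R_i}$, for those $f\in Y(\mathbf z)$ with $u_j(f)=0$ throughout $R_i$. By (i) and (iii), these $f$ are exactly the elements of $Y^i(\mathbf z)$. That space does not depend on $z_i$, and by (ii) neither do the vectors. So $z_i$ reaches only the symbols in $R_i$.

**Entropy.** If every $u_j(f)$ vanishes, then (iii) makes $g$ divisible by $\prod_i\ell_i(y)^{3s}$. This product has degree $3sk^2>2d$, so $f=0$. Hence $|\mathcal C(\mathbf z)|=2^{\phi(\theta)}$, where
$$\phi(\theta)=\big(n'-\Psi(\theta)\big)\log_2q.$$
By Eq. (10), $\phi$ is even, and monotone for $\theta\ge0$. For $k\le\theta\le2k$, each of the $s$ factors in Eq. (10) equals $1-\Theta(1/s)$, and falls by $\Theta(1/(sk))$ when $\theta$ increases by one. So $\Psi(\theta)-\Psi(\theta+1)\asymp\Psi(0)/k$. Lemma 4 applies with $W=\Psi(0)\log_2q$.

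**Sizes.** Including the units added by Lemma 4, we have $n\asymp q\Gamma\log q\asymp sW$. The reach is at most
$$32\Gamma\lceil\log_2q\rceil+1=O(n/q)=O(n2^{-s}).$$
Finally, $\log\Psi(0)\asymp s\log(d/s)\asymp s^2$, so $s\asymp\sqrt{\log n}$. ∎

## M5 The threshold $\sqrt n$ is exact for Lipschitz observables

By Eq. (2), reach $o(\sqrt n)$ gives the conditional mean of every 1-Lipschitz observable a variance of $o(n^2)$. We show that reach $O(\sqrt n)$ allows a variance of order $n^2$.

Let $\mathbf z$ consist of $n$ fair coins, and take the $2n$ units $\mathbf x=(\mathbf z,G\mathbf z)$. Here $G$ is an $n\times n$ matrix over $\mathbb F_2$, whose entries are independently 1 with probability $n^{-1/2}$. With high probability every column has weight at most $2\sqrt n$, so the reach is $O(\sqrt n)$.

If $\mathbf u$ has weight $w$, the entries of $G\mathbf u$ are independent, and each is 1 with probability $\Omega(\min(w/\sqrt n,1))$. So $G\mathbf u$ has weight $\Omega(\min(w\sqrt n,n))$, except with probability $e^{-\Omega(\min(w\sqrt n,n))}$. A union bound covers all $\mathbf u$ with $1\le w\le\beta n$, for a small constant $\beta$. For larger $w$, the first block of $\mathbf x$ already supplies distance $\beta n$. We can therefore fix $G$ and a constant $c>0$ such that
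$$d_H\big(\mathbf x(\mathbf z),\mathbf x(\mathbf z')\big)\ge c\min\big(\sqrt n\,d_H(\mathbf z,\mathbf z'),\,n\big)$$
for all $\mathbf z,\mathbf z'$.

Clip $\sqrt n\,(\sum_iz_i-n/2)$ to $[-n,n]$ and multiply by $c/2$. The result is 1-Lipschitz on the support of $\mathbf x$, so it extends to a 1-Lipschitz function on the whole cube. By the central limit theorem, its variance is of order $n^2$. ∎

## References

1. T. Mora and W. Bialek. Are biological systems poised at criticality? *J. Stat. Phys.* 144 (2011).
2. D. J. Schwab, I. Nemenman and P. Mehta. Zipf's law and criticality in multivariate data without fine-tuning. *Phys. Rev. Lett.* 113 (2014).
3. V. Ngampruetikorn, I. Nemenman and D. J. Schwab. Extrinsic vs intrinsic criticality in systems with many components. arXiv:2309.13898.
4. L. Aitchison, N. Corradi and P. E. Latham. Zipf's law arises naturally in structured, high-dimensional data. arXiv:1407.7135.
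5. D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. arXiv:1205.1478.
6. J.-R. Chazottes, S. Gallo and D. Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618.
7. B. Steudel and N. Ay. Information-theoretic inference of common ancestors. arXiv:1010.5720.
8. S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.* 24 (1994).
9. M. Talagrand. How much are increasing sets positively correlated? *Combinatorica* 16 (1996).
10. R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. *ICALP* (2007).
11. B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18 (2008).
12. D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS* (2016).
13. A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS* (2017).
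14. R. Ahlswede, P. Gács and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. verw. Gebiete* 34 (1976).
15. S. Kopparty, S. Saraf and S. Yekhanin. High-rate codes with sublinear-time decoding. *J. ACM* 61 (2014).
16. Z. Dvir, S. Kopparty, S. Saraf and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.* 42 (2013).
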